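# Exact No-Regret Caching in Tree Networks: The Resource Augmentation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online caching in a tree network, where each request travels from a leaf toward the source and earns the reward of the first cache that holds its file. The best static configuration is NP-hard to compute, so efficient policies have been measured by approximate regret. We determine how much extra storage removes the approximation. On any tree with $\ell$ caches, enlarging each cache by a factor of $O(\log\log\ell/\log\log\log\ell)$ allows a polynomial-time policy to achieve $O(\sqrt T)$ regret against the exact optimum. This factor is optimal up to a constant, unless 3SAT formulas of size $\nu$ can be decided in randomized time $\nu^{O(\log\log\nu)}$. It is also smaller than the integrality gap of the linear program used in earlier work. We further determine what constant augmentation achieves. If caches of capacity $C$ are enlarged by a sufficiently large constant $\beta$, the best approximation factor of an efficient policy is $1+\exp(-C\beta^{\Theta(\beta)})$, unless NP = RP.

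**Keywords:** Regret Minimization, Network Caching, Resource Augmentation, Hardness of Approximation

## 1. Introduction

Content delivery networks arrange their caches in a hierarchy. A cache near the source is shared by many clients with different interests, and its contents determine what the caches below it should hold. When requests are unpredictable, the natural goal is a policy that earns, in the long run, as much as the best fixed configuration in hindsight.

For a single cache this goal can be reached efficiently (Paschos et al., 2019; Bhattacharjee et al., 2020). For networks, the known guarantees discount the benchmark. Li et al. (2021) compete with a $1-1/e$ fraction of the optimum in general networks. Joshi et al. (2026) show that the offline problem on trees is NP-hard. They achieve sublinear $(1+\epsilon)$-approximate regret when the capacities are $\Omega(\log(\ell T)/\epsilon^2)$, in time exponential in the depth.

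An operator can instead buy larger caches, as in the resource augmentation model of Sleator and Tarjan (1985). Run without shrinking the capacities, the rounding of Joshi et al. competes with the full optimum and needs little extra space when caches are large. For small caches, its Chernoff analysis guarantees only a factor of $O(\log\ell/\log\log\ell)$. We ask how much storage an efficient policy really needs.

**Our Contributions** We answer this question up to a constant factor. For caches of constant capacity, the necessary and sufficient augmentation is

$$\Theta\!\left(\frac{\log\log\ell}{\log\log\log\ell}\right).$$

Our policy (Theorem 5) handles every depth and all capacities, and never exceeds its enlarged capacities. The lower bound (Theorem 6) holds even for balanced trees with equal capacities, equal rewards, and requests that never change. The same theorems show that the loss at constant augmentation $\beta$ is $\exp(-C\beta^{\Theta(\beta)})$.

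The linear program of Joshi et al. cannot give these bounds, because matching its value can require augmentation $\Omega(\log\log\ell)$ (Appendix B.5). We strengthen it with exact constraints on small sets of files. Our rounding views each downward path as a play of a cup game, and shows that one of the new constraints accounts for whatever a simple queue fails to serve. For the lower bound, we build an adversary's strategy into the tree and decode the top caches using the Kahn–Kalai theorem of Park and Pham (2024).

Section 2 gives the model, and Sections 3 and 4 give the offline and online algorithms. Appendix A discusses related work, Appendix B proves the lower bound, and Appendices C and D contain the remaining proofs.

## 2. System Model

We use the model of Joshi et al. (2026). The root of a tree is the source, its $n$ leaves are clients, and its other $\ell$ nodes are caches. The library has $N$ files of equal size. Cache $j$ has an integer capacity $1\le C_j\le N$ and a rational reward $r_j\in[0,r_{\max}]$. Client $i$ reaches the source through caches $c_{i,1},c_{i,2},\dots$, along which the rewards are non-increasing. Let $C=\min_j C_j$, and let $P$ be the largest total capacity on a client's path.

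A configuration $Y$ is *$\beta$-augmented* if each cache $j$ stores at most $\beta C_j$ files. It is *feasible* if it is 1-augmented. Let $w(Y)_{if}$ be the reward of the first cache on the path of client $i$ that stores $f$, or zero if there is none. For request counts $X\in\mathbb R_{\ge0}^{nN}$, put

$$\mathrm{OPT}(X)=\max_{Y\text{ feasible}}\langle X,w(Y)\rangle.$$

In round $t\in[T]$, the policy chooses a $\beta$-augmented configuration $Y(t)$. Each client then requests one file, chosen by an oblivious adversary. Let $Z(t)\in\{0,1\}^{nN}$ indicate these requests. The $\alpha$-approximate regret is

$$\mathrm{Reg}_T(\alpha)=\mathrm{OPT}\Big(\sum_t Z(t)\Big)-\alpha\,\mathbb E\sum_t\langle Z(t),w(Y(t))\rangle.$$

The case $\alpha=1$ is *exact regret*. A policy is *efficient* if its expected running time is polynomial in the instance size and $T$. Its regret is *sublinear* if it is at most a polynomial in the instance size times $T^{1-c}$, for a constant $c>0$.

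Logarithms are to base 2, and

$$\psi(y)=\frac{\log(16+y)}{\log\log(16+y)}.$$

## 3. An Efficient Offline Algorithm for Arbitrary Trees

We proceed as follows: (i) write a basic relaxation, (ii) add local constraints that can be separated efficiently, (iii) serve demands from a queue, and (iv) serve the remaining demands using the local constraints. The lemmas are proved in Appendix C.

Fix a rational $\epsilon\in[0,1]$, with $1/0=\infty$, and set

$$H=1+\lceil\log\min\{\ell,1/\epsilon\}\rceil,\qquad L=16+H/C,\qquad B=\max\{400,\lceil(\log L)^{1/3}\rceil\}.$$

Let $s_i=CB^i$, and let $k\ge0$ be the least integer with $s_k\ge H/B^5$. Then

$$k\le \log L/\log B\le B^3.\tag{1}$$

### 3.1. Fractional Tree Cache

View cache $j$ as a downward chain of $C_j$ *slots*. Depths and distances are measured in slots. A *window* $W$ consists of the slots of $c_{i,1},\dots,c_{i,m}$, for some $i$ and $m$.

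For each file $f$, this window gives a *demand* $(f,W)$ of weight $X_{if}(r_{c_{i,m}}-r_{c_{i,m+1}})\ge0$, where the source has reward zero. The demand is *served* if $f$ is stored in $W$. By telescoping, $\langle X,w(Y)\rangle$ is the total weight of the served demands.

Write $x_f(W)=\sum_{v\in W}x_{vf}$ for the *mass* of $f$ on a set $W$ of slots. The basic relaxation maximizes the weighted sum of the variables $h_{fW}$ subject to

$$x\ge0,\qquad \sum_f x_{vf}\le1,\qquad 0\le h_{fW}\le\min\{1,x_f(W)\}.\tag{2}$$

The best integral point has value $\mathrm{OPT}(X)$.

### 3.2. Separation Oracle for Local Constraints

Fix $(x,h)$ satisfying (2). A *checkpoint* is a pair $(i,u)$, where $0\le i<k$ and $u$ is a slot whose depth is divisible by $s_i$. It determines the following objects.

- Its *zone* consists of the descendants of $u$ at distances $1,\dots,2s_i-1$.
- A file is *active* if it has mass at least $B^{-4}$ on the last $2s_{i+1}$ slots of the downward path to $u$, or on the whole path if it is shorter. The set $\mathcal D$ of active files satisfies
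$$|\mathcal D|\le2B^5s_i<2H.\tag{3}$$
- For active $f$, let $Q_f$ be the longest downward path ending at $u$, possibly empty, with $x_f(Q_f)\le20/B$.
- A demand $(f,W)$ is *local* if $f$ is active, the top slot of $W$ is in $Q_f$, and its bottom slot is in the zone.

A *plan* consists of a set $S\subseteq\mathcal D$ and an assignment of at most one active file to each slot of the zone. It *covers* a local demand $(f,W)$ if $f\in S$ or $f$ is assigned to a slot of $W$. Thus $S$ represents files assumed to be stored above the zone.

The checkpoint *passes* if some distribution over plans satisfies

$$\Pr[f\in S]\le x_f(Q_f),\qquad \Pr[(f,W)\text{ is covered}]\ge h_{fW}\tag{4}$$

for all active files and local demands.

**Lemma 1** *In polynomial time one can find a point $(x,h)$ that satisfies (2), has value $V\ge\mathrm{OPT}(X)$, and passes every checkpoint. One can also find distributions satisfying (4), each with polynomial support.*

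### 3.3. Serving Demands from a Queue

For each file $f$, draw an independent uniform offset $\theta_f\in[0,1/B)$. Finite precision suffices because $x$ is rational. Slot $v$ occupies the interval $(m,m+x_{vf}]$ of the mass axis of $f$, where $m$ is the mass of $f$ strictly above $v$.

A *job* of $f$ is an interval $(\theta_f+p/B,\ \theta_f+(p+1)/B]$ with $p=0,1,\dots$. Along a downward path, the job *starts* at the first slot that meets it and is *released* at the slot containing its right endpoint.

Process the caches from the top down. Cache $j$ receives a copy of the queue left by its parent and adds the jobs released in its own slots. It removes the $B^2C_j$ jobs with the deepest starts, or all jobs if there are fewer, and stores their files.

Call a cache *congested* if some downward path of caches ending at it has total capacity $K\ge H$ and releases more than $B^2K$ jobs.

**Lemma 2** *Each cache is congested with probability at most $2^{-H}$.*

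**Lemma 3** *Suppose that $h_{fW}\ge1/2$, the lowest cache of $W$ is not congested, and the queue does not serve $(f,W)$. Then $(f,W)$ is local for a checkpoint $(i,u)$ such that $u$ is at distance at least $s_i$ from the bottom slot of $W$.*

### 3.4. Offline Integral Allocation

**Algorithm 1: Augmented Offline Allocation**

1. Compute $(x,h)$, $V$, and the distributions of Lemma 1.
2. Draw the offsets. If $\epsilon\le1/\ell$, redraw them until no cache is congested. Run the queue.
3. At each checkpoint $(i,u)$, do the following twice, independently.
   - Draw 12 independent plans. Redraw all of them until their sets satisfy $|S_1\cap\dots\cap S_{12}|\le s_i$.
   - Store all files that these plans assign to slots.
   - Store the $m$th file of the intersection in every descendant of $u$ at distance $m$.
4. At each slot $v$, store the results of 7 independent draws, each choosing $f$ with probability $x_{vf}$.

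**Theorem 4** *Algorithm 1 runs in expected polynomial time. Its output $Y$ is always $\beta$-augmented, where*

$$\beta=B^2+52k+7=O\!\left(\psi\!\left(\frac{\log\min\{\ell,1/\epsilon\}}{C}\right)\right),\tag{5}$$

*and $(1+\epsilon)\,\mathbb E\langle X,w(Y)\rangle\ge V\ge\mathrm{OPT}(X)$.*

The proof is in Appendix C.4.

## 4. Online Algorithm

We use Algorithm 1 as an oracle inside online gradient ascent, following the approximate projection method of Kakade et al. (2009). Appendix D gives the policy and its analysis.

**Theorem 5** *For every $\epsilon\in[0,1]$, there is an efficient policy with the augmentation in (5) and*

$$\mathrm{Reg}_T(1+\epsilon)\le2\,r_{\max}\,n\sqrt{PT}.$$

*In particular, this bound is achievable in the following two cases, where $c_1,\beta_0>0$ are absolute constants:*

1. *$\epsilon=0$, with augmentation $O(\log\log\ell/\log\log\log\ell)$;*
2. *$\epsilon=\exp(-C\beta^{c_1\beta})$, with any augmentation $\beta\ge\beta_0$.*

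Both statements are tight.

**Theorem 6** *There are absolute constants $c_0,c_2,\beta_0>0$ with the following property. Fix $C\ge1$, and consider balanced trees in which every capacity is $C$ and every reward is 1.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(\nu^{O(\log\log\nu)})$, no efficient policy has sublinear exact regret with augmentation $c_0\log\log\ell/\log\log\log\ell$ for all large $\ell$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, for each integer $\beta\ge\beta_0$, no efficient $\beta$-augmented policy has sublinear $(1+\exp(-C\beta^{c_2\beta}))$-approximate regret.*

## 5. Conclusion

We have determined the order of the extra storage needed for efficient exact no-regret caching in trees, and the rate at which constant augmentation reduces the loss. Our constants are large, and the results do not address augmentation close to 1. Other remaining questions are the leading constant in the threshold and whether a policy that pays for reconfiguration can attain the same order.

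## Appendix A. Related Work

The closest work is Joshi et al. (2026), whose model we adopt. Our hard instances also share the outline of their vertex cover reduction: shared storage at the top encodes a solution, and the subtrees check it. Poularakis and Tassiulas (2016) earlier proved NP-hardness and gave approximation algorithms for hierarchical placement. Ioannidis and Yeh (2016) and Li et al. (2021) obtain the factor $1-1/e$ in general networks, for stochastic and adversarial requests respectively. None of these works gives a superconstant lower bound on augmentation.

In a cup game, one player distributes water among cups and the other empties a few cups at each step. Dietz and Raman (1991) obtained doubly logarithmic backlog using randomization, and Bender et al. (2019) proved doubly exponential tail bounds. Our random offsets and congestion estimate adapt the analysis of Bender et al. Appendix B.5 is the classical harmonic filling strategy written as a tree. These ideas lead to the order $\log\log\ell$, and the local constraints take us below it.

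Lemma 1 uses the round-or-cut method of Carr et al. (2000). Our online conversion is an instance of the approach of Kakade et al. (2009), developed for improper learning by Hazan et al. (2018). The reduction uses a biased long code, as in Dinur and Safra (2005), and compares projected lists around a vertex, as in Feige (1998).

Slowly growing bounds arise in other problems too. Asymmetric $k$-center has threshold $\Theta(\log^*n)$ (Chuzhoy et al., 2005). For fire containment on trees, a superconstant integrality gap can be bypassed entirely (Adjiashvili et al., 2017). In tree caching, the gap can be beaten, but only by a triple logarithm.

## Appendix B. Problem Complexity and Hardness

**Theorem 7** *There are constants $A,\beta_0$ such that the following holds for all integers $\beta\ge\beta_0$ and $C\ge1$. Put $\theta=\exp(-C\beta^{A\beta})$. In time $\nu^{O(\beta\log\beta)}/\theta$, a 3SAT formula of size $\nu$ can be transformed into a balanced tree with capacities $C$, rewards 1, and one request per client, such that:*

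- *if the formula is satisfiable, a feasible configuration serves every request;*
- *otherwise, every $\beta$-augmented configuration misses at least a $\theta$ fraction of the requests.*

We use two published results.

**Label Cover** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For $\delta\in(0,1/2)$, a formula can be transformed in time $\nu^{O(\log(1/\delta))}$ into a biregular bipartite graph $(U,V,E)$ with maps $\pi_{uv}:[R]\to[R]$, where $2\le R\le\delta^{-O(1)}$. A labeling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma_u)=\sigma_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $\delta$ fraction.

**Kahn–Kalai theorem** (Park and Pham, 2024, Theorem 1.1). There is an absolute constant $K_0$ with the following property. Let $\mathcal U$ be an increasing family of subsets of $[R]$, with $R\ge2$. Suppose a random set containing each element independently with probability $p_0$ lies in $\mathcal U$ with probability less than $1/2$. Then, for $p\le p_0/(K_0\log R)$, there is a family $\mathcal G$ such that every member of $\mathcal U$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}p^{|G|}\le1/2$.

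Throughout this appendix, $\beta$ is sufficiently large and

$$q=32\beta,\qquad a=\lceil6\log\beta\rceil,\qquad D=qa+1,\qquad M=Cq\,2^{12D}.$$

### B.1. A Graph of Types

There are $q2^a\le\beta^9$ *colors*. For $0\le r\le a$, partition them into consecutive *blocks of order $r$*, each of size $2^r$. Let $S_a$ be the set of all $q$ blocks of order $a$.

For $0\le r<a$ and $q\le m\le2q$, a *type* in layer $rq+m-q$ is a sequence $(S_a,\dots,S_{r+1},S)$ with these properties:

- for $r<i<a$, the set $S_i$ consists of $q$ of the $2q$ halves of the blocks in $S_{i+1}$;
- $S$ consists of $m$ of the $2q$ halves of the blocks in $S_{r+1}$.

When $m=2q$, identify the type with $(S_a,\dots,S_{r+1})$. The color set $\mathrm{col}(\tau)$ of a type $\tau$ is the union of the blocks in its last entry, which the identification preserves. When $m>q$, the *inputs* of the type are the $m$ types obtained by deleting one block from $S$. When $m<2q$, the type is an input of $2q-m$ types.

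Each type in layer 0 has $q$ colors. Layer $qa$ has a single type, which has all colors. Take $q$ disjoint copies of this graph, and add a type $\tau^*$ in layer $D$ whose inputs are their $q$ last types. The resulting layers $\mathcal T_0,\dots,\mathcal T_D$ satisfy:

- $|\mathcal T_i|\le q4^{qa}\le5^D$;
- the graph between consecutive layers is biregular;
- every type outside layer 0 has between $q$ and $2q$ inputs.

A *witness* is a set of types that contains $\tau^*$ and, for each of its members, contains all but at most one of that member's inputs.

### B.2. The Adversary Gadget

Give each type in layer 0 its own set of $5M$ files, for a total of $F=5M|\mathcal T_0|$ files. A witness *supplies* the files of its layer-0 types.

**Lemma 8** *One can construct a balanced tree of capacity-$C$ caches, with one request for one of these files at each leaf, such that:*

1. *for every witness, some feasible configuration serves all requests for files that the witness does not supply;*
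2. *every $\beta$-augmented configuration misses a request.*

*The size and construction time are $\exp(C\beta^{O(\beta)})$.*

**Proof** We build the tree in phases $j=0,\dots,5D-1$. Each branch maintains disjoint *stocks* of files, one per type. Initially, only the layer-0 types have files.

Give $\tau\in\mathcal T_i$ the weight $\rho(\tau)=24^{-i}/|\mathcal T_i|$, and put $M_j=M2^{-j}$. Since $\rho(\tau)\ge120^{-D}$, we have $M_j\rho(\tau)\ge q$ for $j\le5D$. At the start of phase $j$, call $\tau$ *short* if its stock has fewer than $M_j\rho(\tau)$ files. We maintain the invariant

$$\text{no layer-0 type is short, and the short types have total weight at most }2^{-j}.\tag{6}$$

It holds initially because $\sum_{i\ge1}24^{-i}<1$.

*One phase.* A short type is *ready* if at least $q/2$ of its inputs are not short. For each ready $\tau$, fix $q/2$ such inputs and make

$$\lceil2M_j\rho(\tau)/q\rceil\le3M_j\rho(\tau)/q$$

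*moves*. A move transfers one file from each of these inputs to $\tau$. By (6), the number of moves is at most

$$K_j=3M_j2^{-j}/q=3C\,2^{12D-2j}.$$

Append a path of $K_j/C$ caches, and give each move its own slot. Then branch. For every set $\Delta$ of at most $\beta K_j$ of the $F$ files, delete $\Delta$ from the stocks and continue in a separate subtree below this path.

*The transfers are possible.* Suppose each type in $\mathcal T_{i+1}$ has $d$ inputs and each type in $\mathcal T_i$ is an input of $c$ types. Counting edges gives

$$c\,\rho(\tau)=d\,\rho(\tau')/24\qquad(\tau\in\mathcal T_{i+1},\ \tau'\in\mathcal T_i).\tag{7}$$

Since $d\le2q$, a type $\tau'$ that is not short gives up at most $3cM_j\rho(\tau)/q\le M_j\rho(\tau')/4$ files. Short types give up none. Hence, just before the deletion, every type $\tau$ that was ready or not short has at least $\frac34M_j\rho(\tau)$ files.

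*The invariant is preserved.* Such a type is short in the next phase only if the deletion removes more than $M_j\rho(\tau)/4$ of its files. The types for which this happens have total weight at most

$$4\beta K_j/M_j=\tfrac38\,2^{-j}.$$

A short type that is not ready has more than $d/2$ short inputs. If layer $i+1$ has $b$ such types and layer $i$ has $b'$ short types, then $bd/2\le b'c$. By (7), the short types that are not ready therefore have total weight at most $2^{-j}/12$. The weight bound follows from $3/8+1/12<1/2$.

A layer-0 type loses at most $(q/2+\beta)K_j\le3M4^{-j}$ files in phase $j$. It therefore keeps at least $M$ files throughout, and is never short. This proves (6).

*The requests.* After the last phase, the short types weigh at most $32^{-D}<\rho(\tau^*)$. The stock of $\tau^*$ is thus nonempty on every branch. End the branch with a client requesting one of its files. All clients have the same depth. There are $5D$ levels of branching, each of degree at most $2^F$, and $F=C\beta^{O(\beta)}$. This gives the size bound.

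*Property 1.* Fix a witness. We ensure that every file in the stock of a witness type is either supplied or already stored on the current branch. A move into a witness type takes at most one file from a type outside the witness. Store that file in the move's slot. The property follows because $\tau^*$ belongs to the witness.

*Property 2.* In each phase, follow the branch for which $\Delta$ is the set of gadget files stored on that phase's path. The file requested at the end is stored nowhere on this branch. ∎

### B.3. Decoding the Top Caches

A *word* is an element $z\in[16\beta]^R$. Let $I(z)=\{\sigma\in[R]:z_\sigma=1\}$. Set

$$\lambda=3q\beta^{9q},\qquad \delta=2^{-q}/(q\lambda)^2,$$

and take a Label Cover instance with this $\delta$. Then $\log(1/\delta)$ and $\log R$ are $O(\beta\log\beta)$.

**Lemma 9** *Let $\mathcal A$ contain at least $3/4$ of the words. There are a list $\Lambda\subseteq[R]$ with $|\Lambda|\le\lambda$ and a coloring $\phi:[R]\setminus\Lambda\to[q2^a]$ with the following property. For every set $J$ of $q$ colors, some $z\in\mathcal A$ has $\phi^{-1}(J)\subseteq I(z)$.*

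**Proof** Let $\mathcal U$ be the increasing family of sets contained in no $I(z)$ with $z\in\mathcal A$. For a uniform word $z$, the set $I(z)$ contains each label independently with probability $1/(16\beta)$. It lies in $\mathcal U$ with probability at most $1/4$. For large $\beta$, we have $p:=\beta^{-3}\le1/(16K_0\beta\log R)$. Let $\mathcal G$ be the family given by the Kahn–Kalai theorem. Its members are nonempty.

At most $p^{-3q}$ members of $\mathcal G$ have size at most $3q$. Let $\Lambda$ be their union, so that $|\Lambda|\le\lambda$. Color the other labels independently and uniformly. For fixed $J$, each of them lies in $\phi^{-1}(J)$ with probability $2^{-a}\le p^2$. Therefore

$$\Pr[\phi^{-1}(J)\in\mathcal U]\le\sum_{G\in\mathcal G:\,|G|>3q}p^{2|G|}\le\tfrac12p^{3q}=\tfrac12\beta^{-9q}.$$

There are at most $\beta^{9q}$ choices of $J$, so some coloring works for all of them. ∎

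### B.4. Proofs of Theorems 7 and 6

**Proof of Theorem 7** The library has $2F$ distinct files for every pair $(u,z)$, where $u\in U$ and $z$ is a word. Below the source, place a path of caches, called the *trunk*, with total capacity $N/(16\beta)$. This number is divisible by $C$.

A *star* is a tuple $(v;u_1,\dots,u_q)$ of a vertex $v\in V$ and $q$ neighbors, with repetition allowed. Consider an allocation of disjoint sets of $5M$ library files to the layer-0 types. It is *admissible* for the star if there are lists $\Lambda_i\subseteq[R]$ and colorings $\phi_i$ of their complements such that:

- the sets $\pi_{u_iv}(\Lambda_i)$, $i\in[q]$, are pairwise disjoint;
- for each layer-0 type $\tau$ in copy $i$, all its files belong to one pair $(u_i,z)$ with $\phi_i^{-1}(\mathrm{col}(\tau))\subseteq I(z)$.

For every star and every admissible allocation, attach the tree of Lemma 8 below the trunk. Each star has an admissible allocation, obtained from empty lists and the all-ones word.

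For one star, the lists, colorings and allocations can be enumerated from at most

$$(q2^a+1)^{Rq}\big((16\beta)^R\,2^{2F}\big)^{|\mathcal T_0|}=\exp(C\beta^{O(\beta)})$$

choices. Each star therefore contributes at most $\Gamma=\exp(C\beta^{O(\beta)})$ nodes. The Label Cover instances are parallel repetitions of a bounded-degree game, so their degrees are $\delta^{-O(1)}$. There are thus $|V|\,\delta^{-O(q)}$ stars, and the time bound holds for a large enough $A$.

*Satisfiable formulas.* Let $\sigma$ satisfy all edges. Fill the trunk with the files of all pairs $(u,z)$ such that $\sigma_u\in I(z)$. There are exactly $N/(16\beta)$ such files.

Consider one gadget. Take $\tau^*$ together with every type $\tau$, in any copy $i$, for which $\sigma_{u_i}\notin\Lambda_i$ and $\phi_i(\sigma_{u_i})\in\mathrm{col}(\tau)$. We claim that this set is a witness. Within a copy, different inputs of a type omit disjoint blocks, so at most one omits the color $\phi_i(\sigma_{u_i})$. The $i$th input of $\tau^*$ is absent only if $\sigma_{u_i}\in\Lambda_i$. That implies $\sigma_v\in\pi_{u_iv}(\Lambda_i)$, which holds for at most one $i$.

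By admissibility, all files supplied by this witness are in the trunk. Lemma 8 serves the remaining requests.

*Unsatisfiable formulas.* A $\beta$-augmented trunk holds at most $N/16$ files. Call $u$ *good* if the trunk holds at most $1/8$ of its files. At least half of $U$ is good. For good $u$, at least $3/4$ of the words $z$ have at least $F$ files of $(u,z)$ outside the trunk. Apply Lemma 9 to these words to obtain $\Lambda_u$ and $\phi_u$.

Choose a uniform star. By biregularity and Jensen's inequality, all its $u_i$ are good with probability at least $2^{-q}$.

For $i\ne i'$, let $\gamma$ be the probability that $u_i,u_{i'}$ are good and their projected lists intersect. Label each good $u$ uniformly from $\Lambda_u$. Independently, label each $v$ by projecting a uniform element of the list of a uniform neighbor. Use arbitrary labels where a list is empty or undefined. This labeling satisfies at least a $\gamma/\lambda^2$ fraction of the edges in expectation, so $\gamma\le\lambda^2\delta$.

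Consequently, at least a

$$2^{-q}-\tbinom q2\lambda^2\delta\ge2^{-q-1}$$

fraction of the stars have only good vertices and pairwise disjoint projected lists. By Lemma 9, each such star has an admissible allocation that uses no file in the trunk. Its file sets can be chosen disjoint, since every selected pair has $F$ available files and only $F$ files are needed in total. By Lemma 8, this gadget misses a request.

The fraction of missed requests is therefore at least $2^{-q-1}/\Gamma$, which is at least $\theta$ for a large enough $A$. ∎

**Proof of Theorem 6** Run the policy on the instance of Theorem 7, repeating the same requests in every round. Suppose it is $\beta$-augmented and has sublinear $\alpha$-approximate regret, with $\alpha\le1+\theta/2$. Choose $T$, polynomial in the instance size and $1/\theta$, so that the regret is at most $\theta nT/4$.

If the formula is satisfiable, the expected reward is at least

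$$\frac{1-\theta/4}{1+\theta/2}\,nT\ge(1-3\theta/4)\,nT.$$

With probability at least $1/4$, some round then earns more than $(1-\theta)n$. This never happens for an unsatisfiable formula. Stopping the simulation at eight times its expected running time bound gives a one-sided test that succeeds with probability at least $1/8$.

For constant $\beta$ and $C$, the test takes polynomial time. Taking $c_2=A+1$ proves part 2.

For part 1, take $\beta=\lfloor c\log\log\nu/\log\log\log\nu\rfloor$, with $c>0$ small enough that $C\beta^{A\beta}\le\log\nu$ for large $\nu$. The instance size and running time are then $\nu^{O(\log\log\nu)}$. Hence $\log\log\ell\le(1+o(1))\log\log\nu$, and the augmentation in the statement is at most $\beta$ when $c_0=c/2$. ∎

### B.5. The Integrality Gap

Let all capacities and rewards be 1, and let $m=\lceil e^{2\beta}\rceil$. Associate a set of $m\beta+1$ files with the top cache. A cache whose set has size $i\beta+1$ has a child for each subset of size $(i-1)\beta+1$. The singletons are clients requesting their file. Any $\beta$-augmented configuration misses a request, since we can always descend to a child that avoids the files just stored.

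Now let each cache spread its unit of mass uniformly over its set. Each request receives mass $\sum_{i=1}^m1/(i\beta+1)\ge1$. Store each file wherever its cumulative mass crosses a uniformly shifted integer. This realizes the marginals and serves every request with probability one. The linear program of Joshi et al. (2026) therefore has full value. Since $\ell\le(m\beta+1)!$, matching that value requires augmentation $\Omega(\log\log\ell)$.

## Appendix C. Analysis of the Offline Algorithm

### C.1. Proof of Lemma 1

We use the following facts from Grötschel et al. (1988, Chapter 6), for rational polyhedra defined by inequalities of polynomial encoding length. Polynomial-time linear optimization gives polynomial-time separation by inequalities of polynomial encoding length. It also gives a decomposition of any member into polynomially many vertices and rays. Given a separation oracle, the ellipsoid method decides emptiness in polynomial time.

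Fix a checkpoint, together with its active files, paths $Q_f$, and local demands. Consider the possible right-hand sides for which (4) has a solution. They form a polyhedron: the convex hull of the plans' 0/1 vectors, plus an orthant. A bounded linear optimization over it asks for a plan maximizing a nonnegative weight of covered demands minus a nonnegative price for each file in $S$.

Dynamic programming solves this problem. A state is a slot $v$ of the zone and the set $S'\subseteq\mathcal D$ of files that are in $S$ or assigned above $v$. For each choice of the file at $v$, add that file to $S'$, collect the covered demands whose bottom slot is $v$, and add the values of the children. Finally, maximize over $S$. By (3), each slot has at most $4^H=O(\ell^2)$ states.

We can thus find either a distribution satisfying (4) or a violated linear inequality in $(x,h)$. The inequality is valid for every integral point of (2). Indeed, with $\mathcal D$ and the paths $Q_f$ held fixed, such a point satisfies (4) with a single plan. That plan copies its active files in the zone and takes $S=\{f\in\mathcal D: f\text{ is stored in }Q_f\}$.

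Scale the demand weights to integers. For an integer target, run the ellipsoid method on the integer hull of (2), restricted to points whose value reaches the target. At each queried point, test (2), the target, and then every checkpoint. Stop if all tests pass, and otherwise return a violated inequality. If the target is at most $\mathrm{OPT}(X)$, the polytope is nonempty, so the method stops at a point that passes. Binary search on the target completes the proof. ∎

### C.2. Proof of Lemma 2

Consider a path of capacity $K$ on which $f$ has mass $m$. The path releases at most as many jobs of $f$ as there are points of $\theta_f+\mathbb Z/B$ in an interval of length $m$. This count is $\lfloor Bm\rfloor$ plus a Bernoulli variable, and has mean $Bm$.

The sum $J$ of these counts over all files is therefore a sum of independent 0/1 variables with total mean at most $BK$. Thus $\mathbb E\,2^J\le e^{BK}$, and

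$$\Pr[J>B^2K]\le e^{BK}2^{-B^2K}\le4^{-K}.$$

Different paths ending at a given cache have different capacities, and $\sum_{K\ge H}4^{-K}\le2^{-H}$. ∎

### C.3. Proof of Lemma 3

Let $b$ be the bottom slot of $W$. Let $y(s)$ be the mass of $f$ on the slots of $W$ at distance at least $s$ from $b$. We first show that

$$y(s)-y(s')<2/B\quad\text{for integers }0\le s<s'\le B\max\{s,C\},\tag{8}$$

$$y(H)<2/B.\tag{9}$$

Any segment of $W$ with mass at least $2/B$ contains a whole job of $f$. Since the demand is not served, that job remains in the queue from its release through the lowest cache of $W$.

Suppose (8) fails, and take such a job in the segment at distances $[s,s')$. The caches from its release to the bottom of $W$ have total capacity $K\ge\max\{s,C\}$. They remove $B^2K\ge Bs'$ other jobs, all starting at least as deep as this one. All these jobs, including ours, lie within the last $s'$ slots of the path to $b$. Those slots contain at most $Bs'$ whole jobs, a contradiction.

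Suppose (9) fails, and take a job released in $W$ at distance at least $H$ from $b$. Start with the path of caches from its release to the bottom of $W$. Extend it upward until its top cache receives an empty queue. The resulting path has capacity $K\ge H$. Each of its caches leaves a nonempty queue and so removes its full quota. More than $B^2K$ jobs are therefore released on the path, contradicting the absence of congestion.

For $0\le i\le k$, put $d_i=s_i+(\mathrm{depth}(b)\bmod s_i)$, so that $s_i\le d_i<2s_i$. Note that $d_0\le BC$, $d_{i+1}\le B^2d_i$, and $H\le B^5d_k$. Applying (8) once, twice and five times respectively, and using (9), gives

$$y(0)-y(d_0)<\frac2B,\qquad y(d_i)-y(d_{i+1})<\frac4B,\qquad y(d_k)<\frac{12}B.$$

If every difference $y(d_i)-y(d_{i+1})$ with $i<k$ were below $B^{-4}$, then (1) would give $y(0)<15/B<1/2$. But $y(0)\ge h_{fW}\ge1/2$. Choose the largest $i<k$ whose difference is at least $B^{-4}$. Then

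$$0<y(d_i)<4/B+kB^{-4}+12/B\le17/B.$$

Let $u\in W$ be the slot at distance $d_i$ from $b$. Its depth is divisible by $s_i$, so $(i,u)$ is a checkpoint, and $b$ is in its zone. The choice of $i$ and the bound $d_{i+1}-d_i\le2s_{i+1}$ show that $f$ is active. Finally, $y(d_i)<20/B$ puts the top slot of $W$ in $Q_f$. ∎

### C.4. Proof of Theorem 4

*Capacity.* For each $i$, a slot lies in at most two zones. Each zone adds at most $2\cdot13$ files to the slot. Step 3 thus adds at most $52k$ files per slot, while steps 2 and 4 add at most $(B^2+7)C_j$ files to cache $j$. By (1) and the choice of $B$, both $k$ and $B^2$ are $O(\log L/\log\log L)$. This proves (5).

*Running time.* If $\epsilon\le1/\ell$, Lemma 2 and a union bound show that the offsets are accepted with probability at least $1/2$. Since $20/B\le B^{-1/2}$, (3) and (4) give

$$\mathbb E|S_1\cap\dots\cap S_{12}|\le2B^5s_i\cdot B^{-6}\le s_i/2.$$

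Each draw of 12 plans is therefore also accepted with probability at least $1/2$.

*Reward.* Fix a demand $(f,W)$ and write $h=h_{fW}$. Condition on any offsets for which the lowest cache of $W$ is not congested. We show that the demand is missed with probability at most $1-h$.

If $h\le575/576$, step 4 misses it with probability at most $e^{-7h}\le1-h$. The last inequality holds at both endpoints of this range, and hence throughout by convexity.

Suppose $h>575/576$ and the queue misses the demand. Consider one execution of step 3 at the checkpoint given by Lemma 3. If all 12 plans cover the demand, it is served. Indeed, either some plan assigns $f$ to a slot of $W$, or $f$ lies in all 12 sets $S_m$. In the second case, $f$ is stored within distance $s_i$ below $u$ on the path to the bottom of $W$.

Before conditioning on acceptance, some plan fails to cover the demand with probability at most $12(1-h)$. Conditioning at most doubles this probability. Both executions therefore fail with probability at most $576(1-h)^2\le1-h$.

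If $\epsilon\le1/\ell$, no cache is congested. Otherwise, the relevant cache is congested with probability at most $2^{-H}\le\epsilon/2$. In both cases the demand is served with probability at least $(1-\epsilon/2)h\ge h/(1+\epsilon)$. Summing with the demand weights proves the theorem. ∎

## Appendix D. Online Algorithm and Regret Analysis

### D.1. Online Algorithm

Normalize $r_{\max}=1$. We may replace $\epsilon$ by zero if $\epsilon\le1/\ell$, and otherwise round it down to a power of two. Put $\alpha=1+\epsilon$. Choose a rational $\eta$ with $\frac12\sqrt{P/T}\le\eta\le\sqrt{P/T}$, and set $\xi=\eta^2n/4$ and $\mu=\xi/(4nN)$.

Let $\mathrm{Oracle}(X)$ repeat Algorithm 1 until $\alpha\langle X,w(Y)\rangle\ge V-\xi$. The left side lies in $[0,2\|X\|_1]$ and has mean at least $V$. The expected number of repetitions is therefore at most $1+2\|X\|_1/\xi$.

**Algorithm 2: Augmented Online Allocation**

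Set $a_1=0\in\mathbb R^{nN}$. In round $t$:

1. Set $p=0$, the reward vector of the empty configuration.
2. Compute $X=(a_t-p)^+$ and $g=\alpha\,w(\mathrm{Oracle}(X))$.
3. If $\langle X,g-p\rangle>\xi$, replace $p$ by $(1-\mu)p+\mu g$ and return to step 2.
4. The vector $p$ is an explicit convex combination of vectors $\alpha w(Y)$. Sample $Y(t)$ from this combination.
5. Set $b_t=\min\{a_t,p\}$ coordinatewise, observe $Z(t)$, and set $a_{t+1}=b_t+\eta Z(t)$.

### D.2. Regret Analysis: Proof of Theorem 5

We may assume $T\ge P$, since the bound is otherwise trivial. Then $\eta\le1$ and $\mu\le1$.

Each update in step 3 replaces $\|(a_t-p)^+\|^2=\|X\|^2$ by at most

$$\|X-\mu(g-p)\|^2\le\|X\|^2-2\mu\xi+4nN\mu^2=\|X\|^2-\mu\xi.$$

The entries of $a_t$ are at most 3, so there are polynomially many updates. The policy is therefore efficient.

Let $w^*$ be the reward vector of the best feasible static configuration. Each client sees at most $P$ files, so $\|w^*\|^2\le nP$. When the loop stops, $a_t=b_t+X$, and $b_t=p$ on the support of $X$. Hence

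$$\langle X,w^*\rangle\le\langle X,g\rangle+\xi\le\langle X,b_t\rangle+2\xi.$$

Expanding $\|b_t+X-w^*\|^2$ gives $\|b_t-w^*\|^2\le\|a_t-w^*\|^2+4\xi$. Since $\|Z(t)\|^2=n$ and $4\xi=\eta^2n$,

$$\|a_{t+1}-w^*\|^2\le\|a_t-w^*\|^2-2\eta\langle Z(t),w^*-b_t\rangle+2\eta^2n.$$

Given the combination in step 4, $\alpha$ times the expected reward of the round is $\langle Z(t),p\rangle\ge\langle Z(t),b_t\rangle$. Summing over rounds yields

$$\mathrm{Reg}_T(\alpha)\le\frac{nP}{2\eta}+\eta nT\le2n\sqrt{PT}.$$

Part 1 follows from (5) with $\epsilon=0$. For part 2, take $\epsilon=\exp(-C\beta^{c_1\beta})$. For large $\beta$, we have $\psi(\log(1/\epsilon)/C)\le2c_1\beta$. The augmentation in (5) is then at most $\beta$, provided that $c_1$ is small enough. ∎
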